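\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Pp}{P}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bw}{\bar w}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\begin{frontmatter}

\title{Limit Theorems for Particle Filters without Moment Conditions on the Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the standard particle filter behaves when its importance weights are only known to have a finite mean. For an arbitrary model and importance distribution, we prove that every nondegenerate limit law of a filter estimate, under any centering and scaling, is stable with index in $[1,2]$. We give a necessary and sufficient condition for each limit to occur. We also couple the filters of all sizes, with asymptotically no extra sampling, so that they converge almost surely without any moment condition. For mixing models with uniformly integrable weights, we identify the error distribution uniformly in time, as well as that of the likelihood estimate over long horizons. When nulls of the importance density give the weights a tail index $\kappa\in(1,2)$, the filtering error is of order $N^{1/\kappa-1}$ and has an explicit stable limit. Estimating the likelihood of $t$ observations then takes of the order of $t^{1/(\kappa-1)}$ particles, and an explicit log-infinitely divisible law replaces the usual lognormal limit.
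\end{abstract}

\end{frontmatter}

\section{Introduction}
A particle filter represents the conditional distribution of a hidden state by $N$ weighted random points. At each step the points are resampled, moved by an importance distribution and weighted again. The underlying state space model is
\begin{equation}\label{model}
x_0\sim f_0,\qquad x_t\sim f_t(x_{t-1},\dd x_t),\qquad y_t\sim g_t(y_t\mid x_t),
\end{equation}
where the states $x_t$ lie in a Borel set $\mathsf X\subset\mathbb R^n$ and the $y_t$ are observed.

The classical convergence proofs assume that the weights are bounded \cite{CD}. Mbalawata and S\"arkk\"a \cite{MS} asked how the importance distribution affects convergence. For bounded $g_t$, they showed that bounded conditional second moments of the weights give mean square convergence, and that fourth moments give $L^4$ and almost sure convergence. Their example is a Cox process whose weights are singular at a null of the importance density. A slightly deeper null in the same example makes the variance of the weights infinite.

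Much less is known in that case. The central limit theorems \cite{DG99,Chopin,DM,CL} need a finite asymptotic variance. The estimates still converge in probability, but Rohrbach and Jack \cite{RJ} showed that independent runs can fail to converge almost surely. Golowich et al.\ \cite{Gol} bound the bias in total variation while allowing heavy tails. Deligiannidis et al.\ \cite{DJKW} obtain error rates for importance sampling with infinite variance, and leave the extension to sequential Monte Carlo open. Over long horizons, the time-uniform bounds of \cite{DG01,Whiteley} and the lognormal limit of the likelihood estimate \cite{BDD} also belong to the finite variance theory.

Here we develop a limit theory that needs no moment beyond the first. Theorem~\ref{thm:as} is a strong law of large numbers and Theorem~\ref{thm:law} describes all the possible limit laws. Both hold for every model. Theorem~\ref{thm:long} treats long horizons under mixing, and Theorem~\ref{thm:sing} computes the limits for singular weights of the kind found in \cite{MS}.

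Several ingredients come from earlier work. The relation between Poisson branching and multinomial resampling goes back at least to \cite{CDL}. Poisson forests are used as an algorithm in \cite{MNS}, where adjusting them by thinning and superposition is also suggested. Kouritzin \cite{Kou} coupled a class of branching filters to independent families in order to transfer strong laws and a central limit theorem. Our comparison concerns the fixed-size filter, and it holds at every scale and in both directions. It uses the random index idea of Anscombe \cite{Ans}. Section~\ref{sec:long} starts from the standard telescoping decompositions used in \cite{DG01,BDD}. The time scale $N^{\kappa-1}$ is familiar from population models with heavy-tailed offspring numbers \cite{Sch}.

\section{Particle Filtering}
The observations are fixed, and $g_t(x)$ stands for $g_t(y_t\mid x)$. We write $(\mu,\phi)=\int\phi\,\dd\mu$, and $\|\phi\|$ for the supremum norm. The filtering distribution is $\pi_t$, with $\pi_0=f_0$, and the importance distribution is a Markov kernel $q_t$. The following assumption is in force throughout. It ensures that the exact filter and the algorithm are well defined.

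\begin{ass}\label{ass:basic}
For $t\ge1$, the number $z_t=(\pi_{t-1},f_tg_t)$ is positive and finite, and $g_t(x')f_t(x,\dd x')=w_t(x,x')\,q_t(x,\dd x')$ for a measurable weight function $w_t$ with values in $(0,\infty)$.
\end{ass}

Put $\bw_t=w_t/z_t$ and
\[
Q_t(x,\dd x')=\bw_t(x,x')\,q_t(x,\dd x'),\qquad \nu_t(\dd x,\dd x')=\pi_{t-1}(\dd x)\,q_t(x,\dd x').
\]
The filtering recursion is $\pi_t=\pi_{t-1}Q_t$. Let $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity. For a test function $\phi\in L^1(\pi_t)$ set
\[
h_{s,t}=Q_{s,t}1,\qquad H_{s,t}=Q_{s,t}\big(\phi-(\pi_t,\phi)\big).
\]
In a product such as $\bw_sH_{s,t}$, the second factor is evaluated at $x'$.

\begin{algorithm}
\caption{Particle filter with multinomial resampling}\label{alg}
Put $\pi_0^N=\pi_0$. For $t=1,2,\ldots$:
\begin{itemize}
\item Draw $N$ conditionally independent pairs $(x_{t-1}^{(i)},\tilde x_t^{(i)})$ from $\pi^N_{t-1}(\dd x)\,q_t(x,\dd x')$.
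\item Form the measures
\[
\Lambda_t^N=\frac1N\sum_{i=1}^N\bw_t(x_{t-1}^{(i)},\tilde x_t^{(i)})\,\delta_{\tilde x_t^{(i)}},\qquad \pi_t^N=\frac{\Lambda_t^N}{(\Lambda_t^N,1)}.
\]
\end{itemize}
\end{algorithm}

The unknown $z_t$ cancels from $\pi_t^N$ in Algorithm~\ref{alg}. The usual likelihood estimate, divided by the true likelihood, is $Z_t^N=\prod_{s\le t}(\Lambda_s^N,1)$. The empirical measure after resampling is obtained by adding a step with $g=1$ and with $f=q$ the identity kernel. It is therefore also covered by Sections~\ref{sec:as} and~\ref{sec:law}.

We now realize the filters of all sizes on one sequence of i.i.d.\ trees. Each vertex $v$ carries a state $x_v$ and a weight $\omega_v$. A root belongs to generation $1$ and has state $x'$ and weight $\bw_1(x,x')$, where $(x,x')\sim\nu_1$. A vertex $v$ of generation $t-1$ has one child for each point of a Poisson process of rate $\omega_v$ on $(0,\infty)$. That point is the \emph{label} of the child. The child has state $x'\sim q_t(x_v,\cdot)$ and weight $\bw_t(x_v,x')$. All these draws are conditionally independent. Let $\F_t$ be the $\sigma$-field generated by the first $t$ generations.

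Let $V_1^N$ consist of the first $N$ roots. For $t\ge2$, let $V_t^N$ consist of the $N$ children of $V_{t-1}^N$ with the smallest labels, and let $\tau_t^N$ be the largest of these $N$ labels.

For positive thresholds $\lambda=(\lambda_2,\lambda_3,\ldots)$, call a vertex \emph{$\lambda$-visible} if, on the path from its root to it, the label in each generation $s\ge2$ is at most $\lambda_s$. Let $M_t^{(i)}(\lambda)$ be the sum of $\omega_v\delta_{x_v}$ over the $\lambda$-visible vertices of generation $t$ in tree $i$. These measures are i.i.d.\ in $i$ and increasing in $\lambda$. We omit $\lambda$ when all thresholds equal $1$.

\begin{lem}\label{lem:forest}
For each $N$, the states and weights of $V_1^N,V_2^N,\ldots$ have the joint law of those in Algorithm~\ref{alg}. With this identification,
\begin{equation}\label{rep}
\Lambda_t^N=\frac1N\sum_{i=1}^NM_t^{(i)}(\tau^N),\qquad N\tau_{t+1}^N\,(\Lambda_t^N,1)\sim\mathrm{Gamma}(N,1).
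\end{equation}
For deterministic $\lambda$ and $\psi\in L^1(\pi_t)$ we have $\E(M_t^{(1)}(\lambda),\psi)=\lambda_2\cdots\lambda_t\,(\pi_t,\psi)$ and, as an identity in $[0,\infty]$,
\begin{equation}\label{second}
\E\big[(M_t^{(1)}(\lambda),\psi)^2\big]=\sum_{s=1}^t\lambda_2\cdots\lambda_s\,(\lambda_{s+1}\cdots\lambda_t)^2\,\big(\nu_s,(\bw_sQ_{s,t}\psi)^2\big).
\end{equation}
\end{lem}

\begin{proof}
The set $V_{t-1}^N$ is $\F_{t-1}$-measurable. The superposition and marking theorems give the following.
\begin{quote}
$(*)$ Given $\F_{t-1}$, the labels of the children of $V_{t-1}^N$ form a Poisson process whose rate is the total weight of $V_{t-1}^N$. These children, listed by increasing label and taken with their subtrees, are i.i.d.\ and independent of that process. Each has parent $v$ with probability proportional to $\omega_v$.
\end{quote}
This proves the first statement and the Gamma law. By induction, $V_t^N$ is exactly the set of $\tau^N$-visible vertices of generation $t$ in the first $N$ trees, which completes \eqref{rep}.

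Given $\F_{t-1}$, the variable $(M_t^{(1)}(\lambda),\psi)$ is compound Poisson. Its conditional mean and variance are the integrals of $Q_t\psi$ and of $x\mapsto\int(\bw_t\psi)^2q_t(x,\dd x')$ against $\lambda_tM^{(1)}_{t-1}(\lambda)$. Induction on $t$ gives both moment formulas.
\end{proof}

\section{Almost Sure and Empirical Measure Convergence}\label{sec:as}
Almost sure convergence depends on the joint law of the runs with different $N$. We call the runs of Lemma~\ref{lem:forest} \emph{nested}. They can be simulated without knowing $z_t$, because a common factor in the rates of one generation does not change the order of the labels. A state has to be drawn only when its vertex is first selected.

\begin{thm}\label{thm:as}
Fix $t\ge1$.
\begin{itemize}
\item[(a)] For nested runs and every $\phi\in L^1(\pi_t)$, we have $(\pi_t^N,\phi)\to(\pi_t,\phi)$ almost surely. Also, almost surely, $Z_t^N\to1$ and $\pi_t^N\to\pi_t$ weakly.
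\item[(b)] Almost surely, the nested runs of sizes $1,\ldots,N$ together use $(1+o(1))N$ draws from $q_t$ and evaluations of $w_t$.
\item[(c)] Suppose that
\begin{equation}\label{HR}
\big(\nu_r,(\bw_rh_{r,s})^2\big)<\infty\qquad\text{for all }1\le r\le s\le t.
\end{equation}
Then the conclusions of (a) hold for bounded $\phi$ under every coupling of the runs. Conversely, if independent runs satisfy $Z_s^N\to1$ almost surely for all $s\le t$, then \eqref{HR} holds.
\end{itemize}
\end{thm}

\begin{proof}
(a) Assume that $\tau_s^N\to1$ almost surely for $2\le s\le t$. This is vacuous when $t=1$. Let $0\le\psi\in L^1(\pi_t)$ and $0<\eta<1$. By \eqref{rep} and monotonicity, $(\Lambda_t^N,\psi)$ eventually lies between the two i.i.d.\ averages with all thresholds equal to $1-\eta$ and to $1+\eta$. These converge to $(1\mp\eta)^{t-1}(\pi_t,\psi)$. Hence $(\Lambda_t^N,\psi)\to(\pi_t,\psi)$, and this extends to signed $\psi$.

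A $\mathrm{Gamma}(N,1)$ variable differs from $N$ by more than $\eta N$ with exponentially small probability. The Borel--Cantelli lemma, \eqref{rep} and $(\Lambda_t^N,1)\to1$ therefore give $\tau_{t+1}^N\to1$, which closes the induction. Weak convergence follows by using a countable convergence determining class.

(b) There is a random $n_0$ such that, for $n_0\le n\le N$, all vertices of $V_t^n$ are $(1+\eta)$-visible and lie in the first $N$ trees. The mean number of such vertices in generation $t$ of one tree is $(1+\eta)^{t-1}$. The runs with $n<n_0$ add at most $n_0^2$ vertices. Apply the strong law and let $\eta\to0$.

(c) Say that $X_N$ converges completely to $x$ if $\sum_N\Pp(|X_N-x|>\eta)<\infty$ for all $\eta>0$. This property depends only on the marginal laws. By the Hsu--Robbins theorem \cite{HsuR}, averages of i.i.d.\ square integrable variables converge completely to their mean. For bounded $\psi$, the averages in (a) are of this kind by \eqref{second} and \eqref{HR}. The induction in (a) thus works with complete convergence in place of almost sure convergence.

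For the converse, the second Borel--Cantelli lemma shows that $(\Lambda_s^N,1)\to1$ completely for $s\le t$. By \eqref{rep}, so does $\tau_s^N$ for $2\le s\le t$. Let $W_i$ be the mass of $M_s^{(i)}(\frac12,\frac12,\ldots)$. Outside events with summable probabilities, $\max_{i\le N}W_i\le N(\Lambda_s^N,1)\le2N$. Hence $\sum_NN\Pp(W_1>2N)<\infty$, that is, $\E W_1^2<\infty$. Now \eqref{second} gives \eqref{HR}.
\end{proof}

If the conditional second moments of the weights are bounded, then each $h_{r,s}$ is bounded and \eqref{HR} holds. For multinomial resampling, the fourth moment in the almost sure convergence theorem of \cite{MS} can thus be replaced by the second. For nested runs it can be dropped altogether.

\section{Convergence in Distribution}\label{sec:law}
Fix $t\ge1$ and $\phi\in L^1(\pi_t)$, and put
\[
W_i=(M_t^{(i)},1),\qquad Y_i=\big(M_t^{(i)},\phi-(\pi_t,\phi)\big).
\]
By Lemma~\ref{lem:forest}, $\E W_1=1$, $\E Y_1=0$ and
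\[
\E Y_1^2=\sigma^2:=\sum_{s=1}^t\big(\nu_s,(\bw_sH_{s,t})^2\big)\in[0,\infty].
\]
This is the usual asymptotic variance. The next theorem shows that the trees govern the error even when it is infinite.

\begin{thm}\label{thm:law}
For $c_N\in\mathbb R$ and $r_N>0$, let $X_N=((\pi_t^N,\phi)-c_N)/r_N$.
\begin{itemize}
\item[(a)] $X_N$ converges in law if and only if the sums of independent terms
\[
B_N=\frac1{Nr_N}\sum_{i=1}^N(M_t^{(i)},\phi-c_N)
\]
do, and the limits agree.
\item[(b)] Any nondegenerate limit of $X_N$ is a stable law with index $\kappa\in[1,2]$.
\item[(c)] Let $1<\kappa\le2$. Some choice of $c_N,r_N$ gives a nondegenerate limit of index $\kappa$ if and only if $Y_1$ is in the domain of attraction of a stable law of index $\kappa$. One can then take $c_N=(\pi_t,\phi)$, with the scaling and the limit of the sample mean of the $Y_i$.
\item[(d)] In particular, a nondegenerate limit with $r_N=N^{-1/2}$ exists if and only if $0<\sigma^2<\infty$.
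\end{itemize}
\end{thm}

The sufficiency in (d) is known \cite[Theorem~1]{CL}. For the facts about stable laws and convergence of types used below, see \cite[Chapters VI, VIII and XVII]{Feller}.

\begin{proof}
Part (a) follows from Lemma~\ref{lem:equiv} below, with $\psi_N=\phi-c_N$ and $a_N=Nr_N$, because $(\Lambda_t^N,1)\to1$.

(b) Suppose that $X_N$ converges in law to a nondegenerate $\xi$. Since $(\pi_t^N,\phi)\to(\pi_t,\phi)$ in probability, we must have $r_N\to0$ and $c_N\to(\pi_t,\phi)$. Define
\[
I_N=\sum_{i\le N}(M_t^{(i)},\phi)\Big/\sum_{i\le N}W_i,
\]
with $0/0=0$. By (a) and the law of large numbers, $(I_N-c_N)/r_N$ converges in law to $\xi$.

Split $kN$ trees into $k$ equal blocks. Then $I_{kN}$ is a convex combination of $k$ independent copies of $I_N$, with coefficients tending to $1/k$ in probability. Thus $(I_{kN}-c_N)/r_N$ converges to the average of $k$ independent copies of $\xi$, while $(I_{kN}-c_{kN})/r_{kN}$ converges to $\xi$. By convergence of types, these two limits have the same type for every $k$. So $\xi$ is stable, with some index $\kappa\in(0,2]$, and
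\begin{equation}\label{types}
r_{2N}/r_N\to2^{1/\kappa-1},\qquad c_{2N}-c_N=O(r_N).
\end{equation}
As $r_N\to0$, we have $\kappa\ge1$.

(c) If $\kappa>1$, summing \eqref{types} along $N,2N,4N,\ldots$ shows that $d_N=c_N-(\pi_t,\phi)$ is $O(r_N)$. Hence
\[
B_N=\frac1{Nr_N}\sum_{i\le N}(Y_i-d_NW_i)=\frac1{Nr_N}\sum_{i\le N}Y_i-\frac{d_N}{r_N}+o_{\Pp}(1),
\]
and $Y_1$ is in the domain of attraction of $\xi$. Conversely, sums of centered variables in a domain of attraction of index $\kappa>1$ converge after scaling alone, so (a) applies with $c_N=(\pi_t,\phi)$.

(d) If $r_N=N^{-1/2}$, then \eqref{types} forces $\kappa=2$. The last display then puts $Y_1$ in the domain of normal attraction of the Gaussian law, which means that $0<\E Y_1^2<\infty$. The converse follows from (a).
\end{proof}

\begin{lem}\label{lem:equiv}
Let $\psi_N\in L^1(\pi_t)$ and $a_N>0$ be arbitrary. If one of the sequences
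\[
\frac1{a_N}\sum_{i=1}^N(M_t^{(i)},\psi_N),\qquad\frac N{a_N}(\Lambda_t^N,\psi_N)
\]
is tight, then their difference tends to zero in probability.
\end{lem}

\begin{proof}
For a vertex $v$ of generation $t$, put $U_v=\omega_v\psi_N(x_v)$. For an earlier vertex, let $U_v$ be the sum of $U_{v'}$ over its children $v'$ with label at most $1$. Put $A_s=\sum_{v\in V_s^N}U_v$. The two sequences in the statement are $A_1/a_N$ and $A_t/a_N$. It suffices to show that tightness of either $A_{s-1}/a_N$ or $A_s/a_N$ implies $(A_s-A_{s-1})/a_N\to0$ in probability. Tightness then passes from one end to the other.

List the children of $V_{s-1}^N$ by increasing label, and let $T_n$ be the sum of $U_v$ over the first $n$ of them. Let $K$ be the number of their labels in $(0,1]$. Then
\[
A_{s-1}=T_K,\qquad A_s=T_N.
\]
Given $\F_{s-1}$, the count $K$ is Poisson with mean $N(\Lambda_{s-1}^N,1)$, so $K/N\to1$ in probability. By $(*)$, the sequence $T_n$ is a random walk conditionally on $\mathsf G=\F_{s-1}\vee\sigma(K)$.

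Let $n$ denote whichever of $K$ and $N$ makes $T_n/a_N$ tight. Given $\eta\in(0,1)$, choose $L\ge1$ with $\Pp(|T_n|>La_N)\le\eta$ for all $N$. Outside a $\mathsf G$-measurable event of probability at most $8\eta$, we have $\Pp(|T_n|>La_N\mid\mathsf G)\le1/8$. Conditionally on $\mathsf G$, the variable $|T_N-T_K|$ has the law of $|T_{|N-K|}|$. Outside that event, and when $n\ge1$, Lemma~\ref{lem:walk} therefore gives
\[
\Pp(|T_N-T_K|>\eta a_N\mid\mathsf G)\le112\,\frac{L^2}{\eta^2}\,\frac{|N-K|}{n}.
\]
The right side tends to zero in probability. Hence $\limsup_N\Pp(|A_s-A_{s-1}|>\eta a_N)\le8\eta$, and $\eta$ was arbitrary.
\end{proof}

\begin{lem}\label{lem:walk}
Let $T_m$ be the partial sums of any real i.i.d.\ sequence, and let $n\ge1$ and $a>0$. If $\Pp(|T_n|>a)\le1/8$, then $\E\min(1,T_m^2/a^2)\le112\,m/n$ for every $m\ge0$.
\end{lem}

\begin{proof}
Take $a=1$ and let $\chi$ be the characteristic function of one step. For $|\theta|\le1/4$ we have $|\chi(\theta)^n-1|\le|\theta|+2/8\le1/2$. On this interval $\chi$ has a continuous logarithm $\ell$ with $\ell(0)=0$, and $n\ell$ is the principal logarithm of $\chi^n$. Thus $|n\ell|\le1$. Since $\operatorname{Re}\ell\le0$, we get $|\chi^m-1|\le m|\ell|\le m/n$. Averaging the real part over the interval gives
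\[
\E\Big[1-\frac{\sin(T_m/4)}{T_m/4}\Big]\le\frac mn.
\]
Now use $1-u^{-1}\sin u\ge\min(1,u^2)/7$.
\end{proof}

\begin{rmk}
The formula for $\sigma^2$ suggests that the errors made at different steps are asymptotically independent. In general they are not. Let all weights be $1$, let the state stay fixed after step $1$, and let $\phi$ have power tails of index $\kappa\in(1,2)$ under $\pi_1$. Then $Y_1$ is the centered value of $\phi$ at the root, multiplied by the independent size $K$ of generation $t$ in a critical Poisson branching process. The tail constant is therefore multiplied by $\E K^\kappa$. Independent errors would multiply it by $t=\E K^2$, which is strictly larger for $t\ge2$.
\end{rmk}

\section{Convergence over Long Time Horizons}\label{sec:long}
To let $t$ grow with $N$, we use the following assumptions. The first concerns the model alone. The second asks for no moment beyond the first.

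\begin{ass}\label{ass:mix}
There is an $\varepsilon\in(0,1)$ such that $f_s(x,\cdot)\ge\varepsilon f_s(\bar x,\cdot)$ for all $s,x,\bar x$.
\end{ass}

\begin{ass}\label{ass:ui}
The weights are uniformly integrable, that is,
\[
\rho(a):=\sup_{s,x}\int\bw_s\min(1,\bw_s/a)\,q_s(x,\dd x')\to0\qquad\text{as }a\to\infty.
\]
\end{ass}

Fix a sequence $\delta_N\to0$ with $\delta_N\ge1/N$ and $\rho(N\delta_N)\le\delta_N$. Assumption~\ref{ass:ui} ensures that one exists. With uniformly bounded conditional second moments of $\bw_s$, one can take $\delta_N$ of order $N^{-1/2}$. Since $a\rho(a)$ is nondecreasing,
\begin{equation}\label{lower}
\rho(N)\ge\rho(1)/N,\qquad N\delta_N^2\ge\rho(1)>0.
\end{equation}
Let $\Lambda_s^\circ$ be defined like $\Lambda_s^N$, but with the $N$ pairs drawn independently from $\nu_s$. This is an ordinary importance sampler started from the exact filter. In this section $C$ denotes constants that depend only on $\varepsilon$, $\rho$ and $\theta$.

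\begin{thm}\label{thm:long}
Let Assumptions~\ref{ass:mix} and~\ref{ass:ui} hold, and let $\|\phi\|\le1$ and $\theta\in\mathbb R$. Then
\begin{equation}\label{unif}
\sup_{t\ge1}\Big|\E\exp\Big(\frac{\ii\theta}{\delta_N}(\pi_t^N-\pi_t,\phi)\Big)-\prod_{s=1}^t\E\exp\Big(\frac{\ii\theta}{\delta_N}(\Lambda_s^\circ,H_{s,t})\Big)\Big|\to0
\end{equation}
as $N\to\infty$. Moreover, for all $t\ge1$ and $N\ge2$,
\begin{equation}\label{lik}
\Big|\E\big[(Z_t^N)^{\ii\theta}\big]-\prod_{s=1}^t\E\big[(\Lambda_s^\circ,h_{s,t})^{\ii\theta}\big]\Big|\le C\,t\,\rho(N)\,\delta_N.
\end{equation}
\end{thm}

\begin{proof}
Assumption~\ref{ass:mix} and $(\pi_s,h_{s,t})=1$ give $\varepsilon\le h_{s,t}\le1/\varepsilon$. Put
\[
\Delta_s=\Lambda_s^N-\pi_{s-1}^NQ_s,\qquad b_s=(\pi_{s-1}^N,h_{s-1,t}),\qquad R_s=(\Lambda_s^N,h_{s,t})/b_s.
\]
The proof uses Lemmas~\ref{lem:tele} and~\ref{lem:exp} below.

For \eqref{unif}, write $\cE(\zeta)=e^\zeta-1-\zeta$ and
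\[
u=\frac{\theta}{N\delta_N},\qquad d=(\pi_{s-1}^N,H_{s-1,t}),\qquad k(x)=\int\cE(\ii u\bw_sH_{s,t})\,q_s(x,\dd x').
\]
As $|\cE(\ii v)|\le2\min(|v|,v^2)$, we have $\|k\|\le C\rho(N\delta_N)/(N\delta_N)\le C/N$. Given $\F_{s-1}$, the characteristic function of $(\Delta_s,H_{s,t})/\delta_N$ at $\theta$ is $\chi^N$, and factor $s$ in \eqref{unif} is $\chi_\circ^N$, where
\[
\chi=e^{-\ii ud}\big(1+\ii ud+(\pi_{s-1}^N,k)\big),\qquad\chi_\circ=1+(\pi_{s-1},k).
\]
Consequently
\[
|\chi^N-\chi_\circ^N|\le N|\chi-\chi_\circ|\le Nu^2d^2+C|ud|+|(\pi_{s-1}^N-\pi_{s-1},Nk)|.
\]
Here $Nu^2\le C$ by \eqref{lower}, $|d|\le C$, and $(\pi_{s-1},H_{s-1,t})=0$. By \eqref{L1}, the right side has expectation at most $C\delta_N$.

By Lemma~\ref{lem:tele}, discarding the terms $D_s$ and the factors with $s\le t-L$ changes the two expressions in \eqref{unif} by at most $C\gamma^L$. For fixed $L$, each remaining $D_s$ may be replaced by $(\Delta_s,H_{s,t})$ at a cost $o(1)$, uniformly in $t$. Conditioning successively on $\F_{t-1},\F_{t-2},\ldots$ then gives the remaining factors, with an error at most $CL\delta_N$. Let $N\to\infty$ and then $L\to\infty$.

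For \eqref{lik}, note that $Z_t^N=\prod_{s\le t}R_s$, because the product telescopes. Let $p_s$ be the deterministic factor $s$ in \eqref{lik}. All factors have modulus at most $1$, so the left side of \eqref{lik} is at most $\sum_s\E|\E[R_s^{\ii\theta}\mid\F_{s-1}]-p_s|$. Lemma~\ref{lem:exp} bounds each term by $C\rho(N)\delta_N$.
\end{proof}

\begin{lem}\label{lem:tele}
Under the assumptions of Theorem~\ref{thm:long}, let $\gamma=1-\varepsilon^2$. We can write $(\pi_t^N-\pi_t,\phi)=\sum_{s=1}^tD_s$, where
\[
\E|D_s|+\E|(\Lambda_s^\circ,H_{s,t})|\le C\gamma^{t-s}\delta_N
\]
and $(D_s-(\Delta_s,H_{s,t}))/\delta_N\to0$ in probability, uniformly in $s$ and $t$. In particular, for bounded $\psi$,
\begin{equation}\label{L1}
\sup_t\E|(\pi_t^N-\pi_t,\psi)|\le C\delta_N\|\psi\|.
\end{equation}
\end{lem}

\begin{proof}
Split the weights at $a=N\delta_N$, and use the variance for those below $a$ and the mean for those above. For any bounded, $\F_{s-1}$-measurable function $\psi$ this gives
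\begin{equation}\label{local}
\E\big[|(\Delta_s,\psi)|\mid\F_{s-1}\big]\le\big(\sqrt{a\rho(a)/N}+2\rho(a)\big)\|\psi\|\le3\delta_N\|\psi\|.
\end{equation}
The same bound holds for $\Lambda_s^\circ-\pi_s$.

The Markov kernels $P_s(x,\dd x')=Q_s(x,\dd x')h_{s,t}(x')/h_{s-1,t}(x)$ satisfy $P_s(x,\cdot)\ge\varepsilon^2P_s(\bar x,\cdot)$. Hence the function $Q_{s,t}\phi/h_{s,t}=P_{s+1}\cdots P_t\phi$ has oscillation at most $2\gamma^{t-s}$. Put
\[
m_s=\frac{(\pi_s^N,Q_{s,t}\phi)}{(\pi_s^N,h_{s,t})},\qquad D_s=m_s-m_{s-1},\qquad G_s=Q_{s,t}\phi-m_{s-1}h_{s,t}.
\]
Then $m_0=(\pi_t,\phi)$ and $m_t=(\pi_t^N,\phi)$. Each of $m_0$, $m_{s-1}$ and $m_s$ is an average of $Q_{s,t}\phi/h_{s,t}$. Therefore $|D_s|$, $\|G_s\|$ and $\|H_{s,t}\|$ are at most $C\gamma^{t-s}$.

We have $D_s(\Lambda_s^N,h_{s,t})=(\Lambda_s^N,G_s)=(\Delta_s,G_s)$ and $(\Lambda_s^N,h_{s,t})=b_s+(\Delta_s,h_{s,t})$. It follows that
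\[
b_sD_s=(\Delta_s,G_s)-D_s(\Delta_s,h_{s,t})=(\Delta_s,H_{s,t})-(m_s-m_0)(\Delta_s,h_{s,t}).
\]
The first equality, \eqref{local} and $b_s\ge\varepsilon$ give the bound on $\E|D_s|$, and hence \eqref{L1}. The bound for $\Lambda_s^\circ$ follows from $(\pi_s,H_{s,t})=0$. We now know that $\E|m_s-m_0|+\E|b_s-1|\le C\delta_N$. The second equality and \eqref{local} then give the convergence in probability.
\end{proof}

\begin{lem}\label{lem:exp}
Under the same assumptions, let $N\ge2$ and let $\zeta=\ii\theta$ or $\zeta=1/2$. Put
\[
J(y)=(1+y)^\zeta-1-\zeta y,\qquad j_s=N\Big(\nu_s,J\Big(\frac{\bw_sh_{s,t}-1}N\Big)\Big).
\]
Then
\[
\E\big|\E[R_s^\zeta\mid\F_{s-1}]-1-j_s\big|+\big|\E[(\Lambda_s^\circ,h_{s,t})^\zeta]-1-j_s\big|\le C\rho(N)\delta_N.
\]
\end{lem}

\begin{proof}
Write $\E'$ for expectation given $\F_{s-1}$. Conditionally, $R_s$ is the average of $N$ independent copies $X_i$ of $X=\bw_sh_{s,t}/b_s$. Here $\E'X=1$ and $X\le\bw_s/\varepsilon^2$. By Assumption~\ref{ass:ui}, there is a constant $a$ with $\E'\min(X,a)\ge3/4$. Hoeffding's inequality shows that $R_s\le1/2$ has conditional probability at most $e^{-N/(8a^2)}$, which is at most $C\rho(N)\delta_N$ by \eqref{lower}. We may therefore replace $r^\zeta$ by a smooth function $F(r)$ that agrees with it on $[1/2,\infty)$ and has bounded derivatives of orders one to three on $\mathbb R$.

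Let $U_i=(X_i-1)/N$ and $S_i=U_1+\cdots+U_i$. Then $N\E'\min(|U_1|,U_1^2)\le C\rho(N)$ by \eqref{lower}, and $\E'|S_i|\le\E'|S_N|\le C\delta_N$ by \eqref{local}. Put $J_r(y)=F(r+y)-F(r)-yF'(r)$, so that $J_1=J$ on $[-1/2,\infty)$. Differentiating in $r$ gives $|J_r(y)-J_1(y)|\le C|r-1|\min(|y|,y^2)$. Since $U_i$ is centered and conditionally independent of $S_{i-1}$,
\[
\E'F(R_s)-1=\sum_{i=1}^N\E'J_{1+S_{i-1}}(U_i)=N\E'J(U_1)+O(\rho(N)\delta_N).
\]
The same computation for $\Lambda_s^\circ$, where $b_s=1$ and the sampling law is $\nu_s$, proves the second bound.

For the first bound, use $|J'(y)|\le C\min(1,|y|)$ for $y\ge-1/2$. It shows that replacing $b_s$ by $1$ changes $N\E'J(U_1)$ by at most $C|b_s-1|\rho(N)$. The resulting expression is $(\pi_{s-1}^N,\psi)$ for a deterministic function $\psi$ with $\|\psi\|\le C\rho(N)$ and $(\pi_{s-1},\psi)=j_s$. Applying \eqref{L1} to $h_{s-1,t}$ and to $\psi$ finishes the proof.
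\end{proof}

\section{Singular Weights and an Analytical Example}

\subsection{Explicit Limit Laws}
The following assumption describes weights with a power tail. The measure $\mu_s$ records where the large weights occur. For a singularity caused by a null of the importance density, it is concentrated on that null.

\begin{ass}\label{ass:tail}
There are $\kappa\in(1,2]$ and $C<\infty$ such that the following hold for all steps $s$ under consideration.
\begin{itemize}
\item[(i)] $q_s(x,\{\bw_s>u\})\le Cu^{-\kappa}$ for all $x$ and $u>0$.
\item[(ii)] As $u\to\infty$, the measures $A\mapsto u^\kappa\nu_s(\bw_s>u,\ x'\in A)$ converge to a finite measure $\mu_s$ in the bounded Lipschitz metric, uniformly in $s$.
\item[(iii)] For bounded $\psi$, the function $Q_s\psi$ has Lipschitz constant at most $C\|\psi\|$.
\end{itemize}
\end{ass}

\begin{thm}\label{thm:sing}
Let $\phi$ be bounded and Lipschitz.
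\begin{itemize}
\item[(a)] Let Assumption~\ref{ass:tail} hold for $s\le t$. If $\kappa<2$, then, with the principal branch of the power,
\begin{equation}\label{stable}
\E\exp\big(\ii\theta N^{1-1/\kappa}(\pi_t^N-\pi_t,\phi)\big)\to\exp\Big(\kappa\,\Gamma(-\kappa)\sum_{s=1}^t\big(\mu_s,(-\ii\theta H_{s,t})^\kappa\big)\Big).
\end{equation}
If $\kappa=2$, then $\sqrt{N/\log N}\,(\pi_t^N-\pi_t,\phi)$ has a centered Gaussian limit with variance $\sum_{s\le t}(\mu_s,H_{s,t}^2)$.
\item[(b)] Let $\kappa<2$, and let Assumptions~\ref{ass:mix} and~\ref{ass:tail} hold for all $s$. Then the convergence in \eqref{stable} is uniform in $t$.
\item[(c)] In the setting of (b), suppose that $\liminf_{t\to\infty}t^{-1}\sum_{s\le t}(\mu_s,1)>0$. Let $t$ and $N$ tend to infinity so that
\[
N^{1-\kappa}\sum_{s=1}^t(\mu_s,h_{s,t}^\kappa)\to v\in[0,\infty].
\]
If $v=\infty$, then $Z_t^N\to0$ in probability. Otherwise $\log Z_t^N$ converges in law, and
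\begin{equation}\label{levy}
\E\exp(\ii\theta\log Z_t^N)\to\exp\Big(v\,\kappa\,\Gamma(-\kappa)\frac{\Gamma(\kappa-\ii\theta)}{\Gamma(-\ii\theta)}\Big).
\end{equation}
\end{itemize}
\end{thm}

The sum in (c) is of order $t$. The likelihood estimate is therefore consistent when $N\gg t^{1/(\kappa-1)}$ and collapses when $N\ll t^{1/(\kappa-1)}$. The limit in \eqref{levy} is infinitely divisible. Its jumps have size $\log(1+y)$, where $y>0$ has intensity $v\kappa y^{-\kappa-1}\dd y$.

\begin{proof}
By (i), for $a\ge2$ we have $\rho(a)\le Ca^{1-\kappa}$ if $\kappa<2$, and $\rho(a)\le Ca^{-1}\log a$ if $\kappa=2$. In (a), the supremum defining $\rho$ is taken over $s\le t$. By (i) and (iii), the functions $h_{s,t}$ and $H_{s,t}$ are bounded and Lipschitz. Under Assumption~\ref{ass:mix}, these bounds are uniform in $s$ and $t$.

We first show that, uniformly in $s$ and over functions $H$ with bounded supremum and Lipschitz norms,
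\begin{equation}\label{tail}
u^\kappa\nu_s(\bw_sH>u)\to(\mu_s,H_+^\kappa).
\end{equation}
Let $\varphi_j$ be the piecewise linear partition of unity with nodes $j\eta$, $j\in\mathbb Z$. The indicator of $\{\bw_sH>u\}$ lies between the two finite sums $\sum_j\varphi_j(H)\,1\{(j\mp1)\eta\,\bw_s>u\}$. Apply (ii) to each term. Both resulting limits are within $O(\eta)$ of $(\mu_s,H_+^\kappa)$, which proves \eqref{tail}.

Now apply \eqref{tail} to $\pm H_{s,t}$. For $\kappa<2$, integrate by parts and use
\[
\int_0^\infty\ii\theta(e^{\ii\theta y}-1)y^{-\kappa}\dd y=\kappa\,\Gamma(-\kappa)(-\ii\theta)^\kappa.
\]
Dominated convergence, justified by (i), gives as $\theta\to0$
\begin{equation}\label{cf}
\big(\nu_s,\cE(\ii\theta\bw_sH_{s,t})\big)=\kappa\,\Gamma(-\kappa)\big(\mu_s,(-\ii\theta H_{s,t})^\kappa\big)+o(|\theta|^\kappa).
\end{equation}
For $\kappa=2$, truncating $|\bw_sH_{s,t}|$ at $1/|\theta|$ shows that the left side is $-((\mu_s,H_{s,t}^2)+o(1))\,\theta^2\log(1/|\theta|)$.

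(a) These expansions and Lemma~\ref{lem:cf} below give the stated limits for $\sum_{i\le N}Y_i$ divided by $N^{1/\kappa}$ or by $\sqrt{N\log N}$. Theorem~\ref{thm:law}(a) transfers them to the filter.

(b) Take $\delta_N$ to be a large multiple of $N^{1/\kappa-1}$ in \eqref{unif}, and rescale $\theta$. The remainder in \eqref{cf} is now uniform in $s$ and $t$, which handles the last $L$ factors for any fixed $L$. The earlier factors, and the earlier terms of the sum in \eqref{stable}, contribute $O(\gamma^L)$ by Lemma~\ref{lem:tele} and $\|H_{s,t}\|\le C\gamma^{t-s}$.

(c) In Lemma~\ref{lem:exp}, the event $\{\bw_sh_{s,t}\le1\}$ contributes $O(1/N)$ to $j_s$. The rest equals $N\int_0^\infty J'(y)\,\nu_s(\bw_sh_{s,t}>1+Ny)\,\dd y$. By \eqref{tail} and dominated convergence,
\[
j_s=N^{1-\kappa}\big((\mu_s,h_{s,t}^\kappa)\,I(\zeta)+o(1)\big)
\]
uniformly in $s$ and $t$, where
\[
I(\zeta)=\int_0^\infty J'(y)y^{-\kappa}\dd y=\frac{\zeta(\zeta-1)}{\kappa-1}\int_0^\infty(1+y)^{\zeta-2}y^{1-\kappa}\dd y=\kappa\,\Gamma(-\kappa)\frac{\Gamma(\kappa-\zeta)}{\Gamma(-\zeta)}.
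\]
If $v<\infty$, then $t=O(N^{\kappa-1})$ and $t\rho(N)\delta_N\to0$. Lemma~\ref{lem:exp} shows that the product in \eqref{lik} tends to $e^{vI(\ii\theta)}$, which proves \eqref{levy}.

If $v=\infty$, let $p_s=\E[R_s^{1/2}\mid\F_{s-1}]\in(0,1]$. We have $I(1/2)<0$, so $-\sum_sj_s$ is at least a positive multiple of $tN^{1-\kappa}$, which tends to infinity. By Lemma~\ref{lem:exp}, it differs from $\sum_s(1-p_s)$ by $o_{\Pp}(tN^{1-\kappa})$. Thus $\prod_sp_s\to0$ in probability. Since $(Z_t^N)^{1/2}/\prod_sp_s$ has mean $1$, it follows that $Z_t^N\to0$ in probability.
\end{proof}

\begin{lem}\label{lem:cf}
In the setting of Theorem~\ref{thm:sing}(a), as $\theta\to0$,
\[
\E e^{\ii\theta Y_1}=1+\sum_{s=1}^t\big(\nu_s,\cE(\ii\theta\bw_sH_{s,t})\big)+O\big(|\theta|\,\rho(1/|\theta|)^2\big).
\]
\end{lem}

\begin{proof}
Put $k_t=\ii\theta H_{t,t}$ and
\[
k_{s-1}(x)=\int(e^{\bw_sk_s}-1)\,q_s(x,\dd x')=Q_sk_s(x)+\int\cE(\bw_sk_s)\,q_s(x,\dd x').
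\]
These functions have nonpositive real parts. By the compound Poisson formula, the contribution to $Y_1$ of the subtree at a visible vertex $v$ of generation $s$ has conditional characteristic function $\exp(\omega_vk_s(x_v))$. Therefore
\[
\E e^{\ii\theta Y_1}-1=(\pi_0,k_0)=\sum_{s=1}^t\big(\nu_s,\cE(\bw_sk_s)\big).
\]
In the left half-plane, $|\cE(\zeta)-\cE(\zeta')|\le2|\zeta-\zeta'|\min(1,|\zeta|+|\zeta'|)$. As each $Q_s1$ is bounded, backward induction gives $\|k_s-\ii\theta H_{s,t}\|=O(|\theta|\rho(1/|\theta|))$. By the same inequality, replacing $k_s$ by $\ii\theta H_{s,t}$ in the sum costs $O(|\theta|\rho(1/|\theta|)^2)$.
\end{proof}

\subsection{The Cox Process}
Consider the example of \cite{MS}. The state is a reflected Brownian motion on $[0,\infty)$, whose transition density $f(x'\mid x)$ is a sum of two Gaussian densities. The count $y_s$ is Poisson with mean $cx_s$. The importance distribution is Gamma with shape $\alpha>1$ and rate $\beta$. We take $\beta\le c$, which includes the values simulated there. Then
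\[
\bw_s(x,x')=\frac{\Gamma(\alpha)\,c^{y_s}}{z_s\,\beta^\alpha\,y_s!}\,(x')^{y_s+1-\alpha}e^{(\beta-c)x'}f(x'\mid x)\le C_s\,(x')^{y_s+1-\alpha}.
\]
The Gamma law has an exponential tail, and its mass on $[0,r]$ is asymptotic to $(\beta r)^\alpha/\Gamma(\alpha+1)$ as $r\to0$. On any finite horizon, conditions (i) and (ii) therefore hold with $\kappa=\alpha/(\alpha-1)$. We have $\mu_s=0$ if $y_s\ge1$, while bounded convergence in $x$ gives
\[
\mu_s=\frac{\beta^\alpha}{\Gamma(\alpha+1)}\int\Big(\frac{\Gamma(\alpha)f(0\mid x)}{z_s\beta^\alpha}\Big)^{\kappa}\pi_{s-1}(\dd x)\;\delta_0\qquad\text{if }y_s=0.
\]
Condition (iii) holds because $g_s\le1$ and $\int|\partial_xf(x'\mid x)|\,\dd x'$ is bounded.

Let $\phi$ be bounded and Lipschitz, and suppose that $y_s=0$ and $H_{s,t}(0)\ne0$ for some $s\le t$. Theorems~\ref{thm:as}, \ref{thm:law} and~\ref{thm:sing}(a) give the following picture.
\begin{center}
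\begin{tabular}{llll}
\hline
Shape & Size of the error & Limit law & Condition \eqref{HR}\\
\hline
$1<\alpha<2$ & $N^{-1/2}$ & Gaussian & holds\\
$\alpha=2$ & $(\log N/N)^{1/2}$ & Gaussian & fails\\
$\alpha>2$ & $N^{-1/\alpha}$ & stable, index $\alpha/(\alpha-1)$ & fails\\
\hline
\end{tabular}
\end{center}
Nested runs converge almost surely in all three cases.

At a zero count, the weight has a finite $p$th moment exactly when $p<\kappa$. In \cite{MS}, the integral bounding this moment is evaluated as a multiple of $\Gamma((1-p)\alpha+p)$ even for negative arguments, where the integral diverges. For the value $\alpha=3/2$ simulated there, $\kappa=3$ and the fourth moment is infinite. The almost sure convergence asserted for that example is nevertheless true for multinomial resampling, by Theorem~\ref{thm:as}(c).

\section{Conclusion and Discussion}
Moment conditions on the weights are not needed for a limit theory of the particle filter. A finite mean gives a strong law for nested runs. The only nondegenerate limit laws are stable, and one branching family determines which of them occurs. For mixing models, the tail of the weights determines both the time-uniform error and the number of particles needed to estimate the likelihood. The second effect can be severe: at tail index $3/2$, that number grows like $t^2$, whereas it grows like $t$ for bounded weights \cite{BDD}.

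The results have two main restrictions. They concern multinomial resampling at every step, whereas \cite{MS} allows other schemes. The long-horizon theorems also use strong mixing and bounds that are uniform in time, which exclude the Cox model on the half-line. We have not determined whether Lyapunov conditions such as those of \cite{Whiteley} can replace these assumptions.

\end{document}
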